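\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Three multiplications for matrix polynomials\\ of degree exactly eight: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the evaluation of a real polynomial of degree exactly eight at a square matrix. Rubensson, Jarlebring, and Lorentzon showed that three matrix-matrix multiplications and real coefficients always suffice. Their proof solves a nonlinear system of ten equations. We give a shorter proof in which only two coefficients are matched. The polynomial is expanded in powers of a suitable quadratic, and the result is then read off from one identity, a case of Motzkin's formula for quartics. The same identity gives a four-line algorithm that keeps three matrices in memory. All results concern exact arithmetic.
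\end{abstract}

\section{Introduction}
Consider a matrix $X\in\mathbb{R}^{n\times n}$ and a polynomial
\begin{equation}\label{eq:p}
  p(x)=\sum_{i=0}^{8} b_i x^i,\qquad b_0,\dots,b_8\in\mathbb{R},\quad b_8\neq 0.
\end{equation}
The task is to obtain $p(X)$ from $I$ and $X$ by linear combinations and matrix-matrix multiplications. Only the multiplications are counted, since they dominate the cost for large dense matrices. The scalars in the linear combinations, called evaluation coefficients, may depend on $p$ but not on $X$. A multiplication at most doubles the degree, so a scheme valid for all $X$ needs at least three.

Rubensson, Jarlebring, and Lorentzon \cite[Theorem~3.1]{RJL} proved that three multiplications with real evaluation coefficients suffice for every polynomial \eqref{eq:p}. They also showed that the computation fits in the storage of three matrices. These facts underlie their recursive expansion of the matrix step function, which applies one polynomial of degree eight per iteration.

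In this note we derive both facts from the identity
\begin{equation}\label{eq:identity}
  (t^2+g)(t^2+t+f-g)=t^4+t^3+ft^2+gt+g(f-g),
\end{equation}
which holds in any commutative ring. With $t$ a variable and $f,g$ scalars, it is a classical way to evaluate a quartic in two multiplications. We use it with $t$ a \emph{quadratic} polynomial and $f,g$ \emph{linear} polynomials. The contributions are
\begin{itemize}
\item a self-contained proof of the three-multiplication theorem for every polynomial \eqref{eq:p}, consisting of the choice of $t$, two polynomial divisions, and \eqref{eq:identity};
\item an algorithm for the same polynomials that uses three memory slots and needs five additions of full matrices, where the algorithm of \cite{RJL} needs seven.
\end{itemize}

\section{Background and related work}
None of the results recalled in this section is used in our proof.

\subsection{Schemes based on coefficient matching}
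The standard Paterson--Stockmeyer method \cite{PS} takes four multiplications in degree eight. Sastre \cite{Sastre} reduced this to three for most polynomials. His scheme computes $X^2$, then a quartic, and then a product of two quartics, and its coefficients are found by comparing powers of $X$. The resulting equations can have complex solutions, and they have no solution when $b_7=b_5=0$ and $b_3\ne0$; see \cite[Section~3]{RJL}. Alonso, Sastre, Ib\'a\~nez, and Defez \cite{ASID} give variants of the scheme and a procedure for selecting numerically stable solutions.

The closest work is \cite{RJL}, which contains the only earlier proof of the full theorem that we know of. It enlarges Sastre's ansatz to ten unknowns and expands it into nine coefficient equations. Elimination leads to a quadratic equation, a tenth equation sets its discriminant to one, and the remaining unknowns follow by substitution. Our scheme keeps Sastre's sequence of degrees $2,4,8$. It also shares two features with that of \cite{RJL}: the factors of the last product differ by a monic quadratic, and the second product is a square, as in their memory-efficient version. The difference is in the derivation, where polynomial division replaces the system of equations.

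\subsection{Preprocessing of scalar polynomials}
Motzkin \cite{Motzkin} observed that a monic quartic can be written as
\[
  y\,(y+x+c_2)+c_3,\qquad y=(x+c_0)x+c_1;
\]
see Knuth \cite[Section~4.6.4]{Knuth}. Identity \eqref{eq:identity} is the case $c_0=0$. For recent work in this tradition, where multiplications by coefficients are also counted, see Ahle and Knudsen \cite{AK}. Expanding a polynomial in powers of another one that is fitted to its leading coefficients is also a standard device. Up to an additive constant, our $t$ is the approximate fourth root of $p/b_8$ in the sense of Abhyankar and Moh \cite{AM}.

\section{Evaluation of degree-eight matrix polynomials}\label{sec:eval}
Let $p$ be as in \eqref{eq:p}. For $t=x^2+\alpha x+\beta$ we have
\[
  t^4+t^3=x^8+4\alpha x^7+(6\alpha^2+4\beta+1)x^6+\text{terms of lower degree}.
\]
Hence $p/b_8-t^4-t^3$ has degree at most five if we take
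\begin{equation}\label{eq:alphabeta}
  \alpha=\frac{b_7}{4b_8},\qquad
  \beta=\frac14\Big(\frac{b_6}{b_8}-6\alpha^2-1\Big).
\end{equation}
Dividing this difference by $t$, and the quotient by $t$ again, gives real polynomials $f,g,h$ of degree at most one with
\begin{equation}\label{eq:expansion}
  p/b_8=t^4+t^3+ft^2+gt+h.
\end{equation}
By \eqref{eq:identity},
\begin{equation}\label{eq:main}
  p/b_8=(t^2+g)(t^2+t+f-g)+\big(h-g(f-g)\big).
\end{equation}
The polynomials $t$, $g$, $f-g$, and $h-g(f-g)$ all have degree at most two, so their values at $X$ are real linear combinations of $I$, $X$, and $X^2$. The only multiplications needed in \eqref{eq:main} are therefore $X\cdot X$, $t(X)\cdot t(X)$, and the product of the two quartic factors. This completes the proof of the following theorem.

\begin{theorem}[{\cite[Theorem~3.1]{RJL}}]\label{thm:main}
For every real polynomial $p$ of degree exactly eight, there is a scheme with real evaluation coefficients that computes $p(X)$, for every square matrix $X$, in three matrix-matrix multiplications.
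\end{theorem}

\subsection{Memory-efficient evaluation}
We use the storage model of \cite[Section~3.1]{RJL}. There are three slots $M_1,M_2,M_3$ of size $n\times n$, and $M_1$ initially holds $X$. Linear combinations are formed in place, and $I$ is not stored. A multiple of the product of two slots, possibly the same slot twice, may be written or added to a slot that is not one of the factors.

It is convenient to make the last term of \eqref{eq:main} linear, so that it can overwrite $X$. This is achieved by adding a constant to $g$. Let $f_1$ and $g_1$ be the coefficients of $x$ in $f$ and $g$, and put
\begin{equation}\label{eq:shift}
  \rho=g_1(g_1-f_1),\qquad w=g+\rho,\qquad \ell=h-\rho t-w(f-w).
\end{equation}
The coefficient of $x^2$ in $\ell$ is $-\rho-g_1(f_1-g_1)=0$, so $\ell$ has degree at most one. Combining \eqref{eq:expansion} with \eqref{eq:identity}, now with $w$ in place of $g$, gives
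\begin{equation}\label{eq:linear}
  p/b_8=(t^2+w)(t^2+t+f-w)+\ell.
\end{equation}
Algorithm~\ref{alg:eval} evaluates this formula. The comment on each line shows the new content of the slot.

\begin{algorithm}[ht]
\caption{Three multiplications in three memory slots}\label{alg:eval}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $M_1=X$; $b_8\neq0$; $\alpha,\beta,f,w,\ell$ from \eqref{eq:alphabeta}, \eqref{eq:expansion}, \eqref{eq:shift}
\State $M_2\gets M_1M_1+\alpha M_1+\beta I$ \Comment{$t(X)$}
\State $M_3\gets M_2M_2+w(M_1)$ \Comment{$(t^2+w)(X)$}
\State $M_2\gets M_2+M_3+f(M_1)-2w(M_1)$ \Comment{$(t^2+t+f-w)(X)$}
\State $M_1\gets b_8\,\ell(M_1)+b_8M_3M_2$ \Comment{$p(X)$}
\Statex \textbf{Output:} $M_1$
\end{algorithmic}
\end{algorithm}

Since $w$, $f-2w$, and $\ell$ have degree at most one, each of them contributes only a multiple of $M_1$ and a multiple of $I$. In the last line, $M_1$ is first replaced by $b_8\ell(M_1)$ and the product is then added to it. No product is written to one of its own factors, so no further storage is needed.

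\begin{corollary}
For every real polynomial $p$ of degree exactly eight, Algorithm~\ref{alg:eval} overwrites $X$ with $p(X)$ using real evaluation coefficients, three matrix-matrix multiplications, and three matrices in memory.
\end{corollary}

\section{An example}
The polynomial $p=x^8+x^3$ is one for which Sastre's original equations have no solution. Here \eqref{eq:alphabeta} gives $t=x^2-\frac14$. Substituting $x^2=t+\frac14$ yields \eqref{eq:expansion} with
\[
  f=\tfrac38,\qquad g=x+\tfrac1{16},\qquad h=\tfrac14x+\tfrac1{256}.
\]
Thus $\rho=1$ and $w=x+\frac{17}{16}$, and \eqref{eq:linear} reads
\[
  x^8+x^3=\Big(x^4-\tfrac12x^2+x+\tfrac98\Big)\Big(x^4+\tfrac12x^2-x-\tfrac78\Big)+2x+\tfrac{63}{64}.
\]

\section{Discussion}
The one deliberate choice in the proof is to keep the term $t^3$ in \eqref{eq:expansion}. It lets $g$ appear in \eqref{eq:identity} directly as the coefficient of $t$, so that no equation has to be solved for it. The only scalar divisions are by $b_8$ and by $4$. The argument therefore applies unchanged over any field of characteristic different from two.

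Algorithm~\ref{alg:eval} adds two full matrices five times, counting the accumulation of the last product. The corresponding count for \cite[Algorithm~3.1]{RJL} is seven. On the other hand, it adds a multiple of $I$ four times rather than twice, at a cost of $O(n)$ each time.

We make no claim about rounding errors. The evaluation coefficients can be large when $|b_8|$ is small compared with the other coefficients of $p$, and the accuracy of Algorithm~\ref{alg:eval} would have to be examined before it is used in a recursive expansion.

\begin{thebibliography}{9}
\bibitem{AM}
S.~S. Abhyankar and T.~T. Moh,
\emph{Newton--Puiseux expansion and generalized Tschirnhausen transformation.~I},
J. Reine Angew. Math., 260 (1973), pp.~47--83.

\bibitem{AK}
T.~D. Ahle and J.~B.~T. Knudsen,
\emph{Fast evaluation of polynomials with rational preprocessing},
arXiv:2609.06022, 2026.

\bibitem{ASID}
J.~M. Alonso, J.~Sastre, J.~Ib\'a\~nez, and E.~Defez,
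\emph{A systematic framework for stable and cost-efficient matrix polynomial evaluation},
arXiv:2603.23143, 2026.

\bibitem{Knuth}
D.~E. Knuth,
\emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms},
3rd ed., Addison-Wesley, 1997.

\bibitem{Motzkin}
T.~S. Motzkin,
\emph{Evaluation of polynomials and evaluation of rational functions},
Bull. Amer. Math. Soc., 61 (1955), p.~163.

\bibitem{PS}
M.~S. Paterson and L.~J. Stockmeyer,
\emph{On the number of nonscalar multiplications necessary to evaluate polynomials},
SIAM J. Comput., 2 (1973), pp.~60--66.

\bibitem{RJL}
E.~H. Rubensson, E.~Jarlebring, and G.~Lorentzon,
\emph{Recursive expansion of the matrix step function using polynomials of degree eight},
arXiv:2606.24701, 2026.

\bibitem{Sastre}
J.~Sastre,
\emph{Efficient evaluation of matrix polynomials},
Linear Algebra Appl., 539 (2018), pp.~229--250.
\end{thebibliography}

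\end{document}
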